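\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\oF}{\overline F}
\newcommand{\On}{O_P(n^{-1/2})}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Extreme radii of an elliptical copula from ranks]{Recovering the Extreme Radii of a Weibull-Type Elliptical Copula from Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study risks with unknown continuous margins and an elliptical copula whose correlation matrix is nonsingular and not the identity. The radius has an unknown, possibly discontinuous, density with a Weibull-type tail, bounded by a multiple of a positive power. From the ranks of $n$ observations we estimate the radial distribution function, up to scale, at the rate $n^{-1/2}$. After discarding an arbitrarily small fraction of directions, we recover the $n^{1-\zeta}$ largest latent radii, for any fixed $\zeta>0$, with errors polynomially smaller than their own sampling fluctuations. For Weibullian radii this gives ratio-consistent estimates of joint tail probabilities of the copula at polynomial levels beyond the sample. It also gives an estimator of the radial exponent which, on classes with a power-type remainder, attains the minimax rate of a statistician who observes the latent elliptical sample.
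\end{abstract}
\maketitle

\section{Introduction}

Simultaneous losses in insurance and finance are often modelled by attaching heavy-tailed margins to an elliptical copula. The observed risk $\vk X=(X_1,\ldots,X_d)$ then has the copula of a latent vector
\begin{equation}\label{eq:ell}
\vk Z=RA\vk U,\qquad A=\Sigma^{1/2},
\end{equation}
where $\Sigma$ is a correlation matrix, $\vk U$ is uniform on the unit sphere of $\mathbb R^d$, and the radius $R>0$ is independent of $\vk U$. The radius is called Weibullian if
\begin{equation}\label{eq:W}
\pk{R>r}\sim C_0r^\beta\exp(-Lr^\gamma),\qquad r\to\infty,
\end{equation}
with $C_0,L,\gamma>0$ and $\beta\in\mathbb R$. Building on \citet{H07,H10} and \citet{DF24}, \citet{WL} computed the joint tails of this model. If the margins have tail index $\alpha$, a joint exceedance of the components in $S$ has index
\[
\alpha\lambda_S^{\gamma/2},\qquad \lambda_S=\min_{\vk x\ge\vk 1}\vk x^\top\Sigma_S^{-1}\vk x .
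\]
Applying this formula requires $\gamma$. In their analysis of Danish fire losses, Wang and Ling found that the Hill estimates fit both a Gaussian and a Laplace copula, and they left rigorous inference as an open problem.

The matrix $\Sigma$ can be estimated through Kendall's tau \citep{LMS}. The difficulty lies in $R$. To compute a radius from $\vk X$ one needs the marginal law of $\vk Z$, which itself depends on the law of $R$. \citet{H10} estimates $\gamma$ when $\vk Z$ is observed, and \citet{HDI} study estimated radii of an observed heavy-tailed elliptical sample. With unknown margins, \citet{KKP} treat regularly varying radii through the tail copula, which vanishes under Eq.~\eqref{eq:W}, and \citet{HOT} fit parametric families. The closest nonparametric work is \citet{DF22}, who give identifiability conditions and several estimators of the generator. One of these alternates between the latent margin and the generator, and our estimator uses the same idea of self-consistency. We know of no published convergence rate for this problem.

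In this paper we show that, for a Weibull-type radial density and $\Sigma\ne I_d$, the extreme radii can essentially be treated as observed. Two geometric facts are responsible.

First, on the quadrants where two coordinates have signs contrary to their correlation, the Mahalanobis norm increases with both absolute coordinates. These quadrants are visible in the ranks. The self-consistency equation restricted to them obeys a comparison principle, and this gives a root-$n$ estimator of the latent margin without smoothing.

Second, outside a small set of directions, every coordinate of $\vk Z$ is at most $\theta R$ in absolute value, with $\theta<1$. Under a Weibull-type tail, the level $\theta R$ is exceeded polynomially more often than $R$. The coordinates of an extreme observation therefore lie where the latent margin is estimated far more accurately than is needed.

Section~\ref{sec:pre} gives the assumptions and the estimators. The main results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes, and Section~\ref{sec:proof} contains the proofs.

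\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\vk z\|_\Sigma=(\vk z^\top\Sigma^{-1}\vk z)^{1/2}$ and $\|\vk z\|_\infty=\max_j|z_j|$, so that $\|\vk Z\|_\infty\le\|\vk Z\|_\Sigma=R$. A bar denotes a survival function, and $C$ is a deterministic constant that may change from line to line. The abbreviation w.h.p.\ means with probability tending to one. All $O_P$ and $o_P$ terms are uniform in the indices and levels under discussion. Put
\[
K(x)=\frac2\pi\arcsin(\min\{x,1\}),\quad x\in[0,\infty],\qquad
\psi(x)=\sqrt x\,\log(e^2/x),\quad x\in(0,1].
\]
Thus $K$ is the distribution function of $\xi=|\cos\Theta|$ for a uniform angle $\Theta$, and $\psi$ is increasing and concave. Since $\int_0^1\psi^{-2}<\infty$, the empirical distribution function $\mathbb U_n$ of $n$ independent uniform variables satisfies
\begin{equation}\label{eq:PS}
\sup_{0<x<1}\frac{|\mathbb U_n(x)-x|}{\psi(\min\{x,1-x\})}=\On
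\end{equation}
by the Pyke--Shorack inequality \citep[Section 3.6]{SW}.

\subsection{Elliptical copula with Weibull-type radius}
Let $\vk X_1,\ldots,\vk X_n$ be independent copies of $\vk X$, with continuous margins $F_1,\ldots,F_d$, $d\ge2$, and let $\vk Z_i=R_iA\vk U_i$ be the corresponding latent vectors. We assume throughout:
\begin{itemize}
\item[(A1)] $\Sigma$ is positive definite and $\Sigma\neq I_d$.
\item[(A2)] $R$ has a density $f_R$ with $f_R(r)\le Cr^a$ for some $a>0$ and all $r>0$, and $\varphi=-\log f_R$ is regularly varying at infinity with index $\gamma>0$.
\end{itemize}
As $f_R$ is bounded, we may take $a\le1/2$. The copula does not depend on the scale of $R$, which we fix by requiring $|Z_1|$ to have median one.

We label the coordinates so that $\rho=\Sigma_{12}\ne0$, and put $\sigma=\sqrt{1-\rho^2}<1$. Using the pair with the largest estimated absolute correlation changes none of the results, since there are finitely many pairs. We have
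\[
(Z_1,Z_2)=T(\cos\Theta,\ \rho\cos\Theta+\sigma\sin\Theta),
\]
where the bivariate radius $T$ is independent of the uniform angle $\Theta$. Let $F_R,F_T$ be the distribution functions of $R,T$, and define
\[
H(u)=2\pk{Z_1\le u}-1,\qquad h=H^{-1},\qquad p(u)=\pk{|Z_1|>u}.
\]
Both $H$ and $h$ are odd, $h(1/2)=1$, and
\begin{equation}\label{eq:self}
1-p(u)=H(u)=\E K(u/T)=\E F_T(u/\xi),\qquad u>0 .
\end{equation}

\begin{lemma}\label{lem:tails}
The radius $T$ has a density with $f_T(r)\le Cr^a$. The derivative $H'$ is bounded, and it is bounded away from zero on bounded sets. Each of $\oF_R(r)$, $f_T(r)$, $\oF_T(r)$, $H'(r)$ and $p(r)$ equals $\exp(-(1+o(1))\varphi(r))$ as $r\to\infty$. In particular, $p(xr+y)=p(r)^{x^\gamma+o(1)}$ for fixed $x>0$ and bounded $y$.
\end{lemma}

\subsection{Ranks, estimating equation and pseudo-radii}
We take $n$ even, dropping one observation if necessary. Let $\widehat\Sigma_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is the sample Kendall's tau, and let $\widehat\rho=\widehat\Sigma_{12}$. The population value of Kendall's tau is $(2/\pi)\arcsin\Sigma_{jk}$ \citep{LMS}, so $\widehat\Sigma-\Sigma=\On$. On events of vanishing probability where a formula below is undefined, the estimators may take any value. Put
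\[
\widehat Y_{ij}=\frac{2\,\mathrm{rank}(X_{ij})-n-1}{n},\qquad
\Q=\{i:\widehat\rho\,\widehat Y_{i1}\widehat Y_{i2}<0\},
\]
where ranks are taken within each coordinate. We write $\ave$ for the average over $i\in\Q$.

The $|\widehat Y_{ij}|$ lie in $\mathcal Y_n=\{1/n,3/n,\ldots,(n-1)/n\}$. For a positive nondecreasing function $g$ on $\mathcal Y_n$, let
\[
T_i(g)=N\bigl(g(|\widehat Y_{i1}|),g(|\widehat Y_{i2}|)\bigr),\qquad
N(x,y)=\Bigl(\frac{x^2+2|\widehat\rho|xy+y^2}{1-\widehat\rho^{\,2}}\Bigr)^{1/2}.
\]
For $i\in\Q$ this is the bivariate radius that results if $g$ is the latent quantile function. The norm $N$ is increasing in each variable on $[0,\infty)^2$. We measure the failure of Eq.~\eqref{eq:self} by the scale-invariant criterion
\[
D_n(g)=\max_{y\in\mathcal Y_n}\frac{\bigl|\ave K\bigl(g(y)/T_i(g)\bigr)-y\bigr|}{\psi(1-y)} .
\]

\begin{definition}[Pseudo-radii]
Let $y_0$ be a point of $\mathcal Y_n$ nearest to $1/2$. Let $\widehat h$ be any positive nondecreasing function, chosen from the ranks, with $\widehat h(y_0)=1$ and $D_n(\widehat h)\le\inf_gD_n(g)+n^{-1/2}$. Put
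\[
\widehat Z_{ij}=\sgn(\widehat Y_{ij})\min\Bigl\{\widehat h(|\widehat Y_{ij}|),\ \max_{l\in\Q}T_l(\widehat h)\Bigr\},\qquad
\widehat R_i=\|\widehat{\vk Z}_i\|_{\widehat\Sigma}.
\]
\end{definition}

Finally, fix $\theta<1$ with $\pi_\theta(\Sigma):=\pk{\|A\vk U\|_\infty\le\theta}>0$. Note that $\pi_\theta(\Sigma)\to1$ as $\theta\to1$. Let
\[
J=\{i:\|\vk Z_i\|_\infty\le\theta R_i\},\qquad
\widehat J=\{i:\|\widehat{\vk Z}_i\|_\infty\le\theta\widehat R_i\},\qquad
\widehat n=n\pi_\theta(\widehat\Sigma).
\]
The set $J$ depends only on the directions $\vk U_i$. Given $J$, therefore, $(R_i)_{i\in J}$ is an independent sample from $F_R$. We denote its $m$-th largest value by $R_{(m)}$, and the $m$-th largest value of $(\widehat R_i)_{i\in\widehat J}$ by $\widehat R_{(m)}$.

\section{Main results}\label{sec:main}

We first show that the latent margin and the radial law are estimated at the parametric rate.

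\begin{theorem}\label{thm:root}
Suppose that {\rm(A1)} and {\rm(A2)} hold.

$(a)$ For every $\ve\in(0,1)$,
\[
\max_{y\in\mathcal Y_n,\ 1-y\ge n^{\ve-1}}(1-y)^{1/2+\ve}\,|\widehat h(y)-h(y)|=\On .
\]

$(b)$ We have $\sup_{r>0}\bigl|n^{-1}\#\{i\le n:\widehat R_i\le r\}-F_R(r)\bigr|=\On$.
\end{theorem}

The weight in $(a)$ is strong enough to reach the most extreme radii. This is our central result.

\begin{theorem}\label{thm:oracle}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Then $\widehat n/|J|=1+\On$, and for every $\zeta\in(0,1)$ there is $\delta>0$ such that
\[
\pk{|\widehat R_{(m)}-R_{(m)}|\le n^{-\delta}m^{-1/2}\ \text{ for all }1\le m\le n^{1-\zeta}}\to1 .
\]
\end{theorem}

\begin{remark}
At these levels the hazard rate of $R$ is $n^{o(1)}$, so the sampling fluctuation of $R_{(m)}$ has order $m^{-1/2}n^{o(1)}$. The reconstruction error is smaller by a power of $n$, even for $m=1$.
\end{remark}

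Univariate tail procedures can now be applied to the pseudo-radii. For instance, the estimator of $1/\gamma$ studied by \citet{G04} becomes
\[
\widehat\vartheta_k=\frac{\sum_{m\le k}\log(\widehat R_{(m)}/\widehat R_{(k)})}{\sum_{m\le k}\{\log\log(\widehat n/m)-\log\log(\widehat n/k)\}} .
\]
Let $\vartheta_k$ be the same expression computed from the unobserved $R_{(m)}$ and $|J|$.

\begin{corollary}\label{cor:hill}
Under {\rm(A1)} and {\rm(A2)}, if $2\le k\le n^{1-\zeta}$ for a fixed $\zeta>0$, then $\sqrt k\,(\widehat\vartheta_k-\vartheta_k)\to0$ in probability. Hence any limit law of $\sqrt k(\vartheta_k-1/\gamma)$ is also that of $\sqrt k(\widehat\vartheta_k-1/\gamma)$.
\end{corollary}

Next, we fit all four parameters of Eq.~\eqref{eq:W}, by differencing in the manner of \citet{P75}. Let $x_0=\widehat R_{(\lfloor n^{2/3}\rfloor)}$, $x_3=\widehat R_{(\lfloor n^{1/3}\rfloor)}$ and $\chi=(x_3/x_0)^{1/3}$. For $0\le l\le3$ put $x_l=x_0\chi^l$ and $m_l=\#\{i\in\widehat J:\widehat R_i\ge x_l\}$. Define
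\begin{equation}\label{eq:gamma}
\widehat\gamma=\frac1{\log\chi}\,\log\frac{\log(m_1m_3/m_2^2)}{\log(m_0m_2/m_1^2)} .
\end{equation}
The four equations $\widehat C_0x_l^{\widehat\beta}\exp(-\widehat Lx_l^{\widehat\gamma})=m_l/\widehat n$ then have a unique solution $(\widehat C_0,\widehat\beta,\widehat L)$. The \emph{fitted copula} is the elliptical copula with matrix $\widehat\Sigma$ whose radial survival function is $\widehat C_0r^{\widehat\beta}\exp(-\widehat Lr^{\widehat\gamma})$ for $r\ge x_0$, and one for $r<x_0$. For nonempty $S\subseteq\{1,\ldots,d\}$, let
\[
P_S(\vk q)=\pk{\oF_j(X_j)<q_j\text{ for all }j\in S},
\]
and let $\widehat P_S(\vk q)$ be the same probability under the fitted copula.

\begin{theorem}\label{thm:extra}
Suppose that {\rm(A1)}, {\rm(A2)} and Eq.~\eqref{eq:W} hold.

$(a)$ Both $\widehat\gamma-\gamma$ and $\lambda_S(\widehat\Sigma)^{\widehat\gamma/2}-\lambda_S^{\gamma/2}$ are $o_P(1/\log n)$.

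$(b)$ For every $M\ge1$,
\[
\sup_{\vk q\in[n^{-M},\,n^{-1/2}]^S}\Bigl|\frac{\widehat P_S(\vk q)}{P_S(\vk q)}-1\Bigr|\to0\quad\text{in probability}.
\]
\end{theorem}

This theorem needs no rate of convergence in Eq.~\eqref{eq:W}. To discuss optimality we specify one. For $\tau>0$ and $M\ge3$, let $\mathcal W(\tau,M)$ consist of the radial laws with $C_0,L,\gamma\in[1/M,M]$, $|\beta|\le M$ and $f_R(r)\le Mr^{1/M}$ such that, for $r\ge M$,
\[
|\log f_R(r)+Lr^\gamma|\le M\log r,\qquad
\Bigl|\log\frac{\oF_R(r)}{C_0r^\beta\exp(-Lr^\gamma)}\Bigr|\le Mr^{-\tau\gamma}.
\]
No normalization of the median is imposed here.

\begin{theorem}\label{thm:minimax}
Fix $\Sigma$ satisfying {\rm(A1)}. Then
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathcal W(\tau,M)}\pk{|\widehat\gamma-\gamma|>t(\log n)^{-1-\tau}}=0 .
\]
Conversely, every sequence of estimators $\widetilde\gamma$, even one based on $\Sigma$ and $\vk Z_1,\ldots,\vk Z_n$, satisfies
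\[
\liminf_{n\to\infty}\sup_{\mathcal W(\tau,M)}\pk{|\widetilde\gamma-\gamma|\ge(2\log n)^{-1-\tau}}\ge\frac12 .
\]
\end{theorem}

\begin{remark}
The estimator $\widehat\gamma$ uses neither $\tau$ nor $M$, so it adapts to both. The logarithmic rate comes from the remainder in Eq.~\eqref{eq:W}, and knowledge of the margins would not improve it.
\end{remark}

\section{Example}\label{sec:ex}

\begin{example}[Power exponential and Kotz tails]
Let $f_R(r)$ be proportional to $r^\nu\exp(-Lr^\gamma)$ for large $r$. Elsewhere let it be arbitrary, subject to $f_R(r)\le Cr^a$. This includes the Gaussian, Laplace and power exponential copulas of \citet{WL}, for which $\nu=d-1$. Condition {\rm(A2)} holds, and integration by parts gives Eq.~\eqref{eq:W} with $\beta=\nu+1-\gamma$ and relative error $O(r^{-\gamma})$. Under {\rm(A1)}, therefore, $\widehat\gamma-\gamma=O_P((\log n)^{-2})$.
\end{example}

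\begin{example}[Two risks]
For $d=2$, the ratio of the joint to the marginal tail index is $(2/(1+\rho))^{\gamma/2}$. The two indices thus determine only a curve in the $(\rho,\gamma)$-plane, which is the ambiguity met in the Danish data. For $\rho\ne0$, the pair $(\widehat\rho,\widehat\gamma)$ is consistent under the conditions of Theorem~\ref{thm:extra}. The retained fraction satisfies $\pi_\theta(\Sigma)\ge1-(4/\pi)\arccos\theta$.
\end{example}

\section{Conclusion}\label{sec:con}

Under (A1) and (A2), the ranks determine the radial law at the root-$n$ rate. Away from a small set of directions, they determine the extreme radii to better than their sampling error. This supplies the inference needed to use the known tail asymptotics of heavy-tailed risks with a Weibullian elliptical copula.

Two questions remain open. The proofs use $\sigma<1$ and so do not cover $\Sigma=I_d$. Also, $\widehat h$ is defined by a finite-dimensional minimization, and we have not analysed an algorithm for it or studied its finite-sample behaviour.

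\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
The radius $T$ is distributed as $R\xi'$, where $\xi'=(U_1^2+U_2^2)^{1/2}$ is independent of $R$. Hence
\[
f_T(r)=\E[f_R(r/\xi')/\xi']\le Cr^a\,\E(\xi')^{-1-a},
\]
and the last expectation is finite. Similarly, for $u>0$,
\[
H'(u)=\E[f_T(u/\xi)/\xi]=\frac2\pi\int_u^\infty\frac{f_T(r)}{\sqrt{r^2-u^2}}\,dr .
\]
This is at least $(2/\pi)\E[T^{-1};T>u]$. It is bounded, because the integrand is at most $C(r-u)^{a-1}$, and at most $f_T(r)$ when $r\ge u+1$.

By regular variation, $\sup_{x\ge r}x^2f_R(x)=\exp(-(1+o(1))\varphi(r))$. This gives the upper bounds for $\oF_R$ and $f_T$, and then in the same way those for $\oF_T$, $H'$ and $p$. For the lower bounds, restrict the expectations to $\xi',\xi>1-\eta$ and the tail integrals to $[r,(1+\eta)r]$, and let $\eta\to0$.
\end{proof}

It suffices to prove Theorem~\ref{thm:root}$(a)$ for small $\ve$. Take $\ve<1/6$ with $(\frac12+\ve)\sigma^\gamma<\frac12$, which implies $\sigma^\gamma<1-\ve$. Choose $\kappa>1$ and $c\in(0,\ve/2)$ such that $(\frac12+\ve)(\sigma\kappa)^\gamma<\frac12-2c$ and $\kappa^\gamma>1+2c$. Define the increasing weights
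\[
V(u)=p(u)^{-1/2-\ve},\qquad W(r)=V(\sigma r+1).
\]
For $u\ge0$, Lemma~\ref{lem:tails} gives $u\le C\min\{V(u),W(u)\}$ and
\begin{equation}\label{eq:weights}
\begin{gathered}
W(\kappa u+\kappa+3)\le Cp(u)^{-1/2+2c},\\
W(u)\le C\oF_T(u)^{-1/2+c},\qquad \oF_T(\kappa u)\le Cp(u)^{1+2c}.
\end{gathered}
\end{equation}
Let $T_i$ be the true bivariate radius of $\vk Z_i$, and let $\mathbb F_n$ be the empirical distribution function of $(T_i)_{i\in\Q}$. The first lemma collects the effects of using ranks.

\begin{lemma}\label{lem:ranks}
$(a)$ Over all $(i,j)$ with $p(|Z_{ij}|)\ge n^{\ve-1}$,
\[
1-|\widehat Y_{ij}|=(1+o_P(1))\,p(|Z_{ij}|),\qquad |h(\widehat Y_{ij})-Z_{ij}|\le\On V(|Z_{ij}|).
\]

$(b)$ The ratio $|\Q|/n$ converges in probability to a positive constant, and
\[
\Delta_n:=\sup_r\frac{|\mathbb F_n(r)-F_T(r)|}{\psi(\oF_T(r))}=\On .
\]

$(c)$ There is a positive $s_n=\On$ such that w.h.p., for all $i\in\Q$ and $j=1,2$,
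\[
h(|\widehat Y_{ij}|)\le\sigma T_i+1,\qquad p(\sigma T_i+1)\ge n^{\ve-1},\qquad |T_i(h)-T_i|\le s_nW(T_i).
\]
Moreover, $\max_iW(T_i)=o_P(\sqrt n)$.
\end{lemma}

\begin{proof}
The variable $Y_{ij}=H(Z_{ij})$ is uniform on $(-1,1)$, and $1-|Y_{ij}|=p(|Z_{ij}|)$. By Eq.~\eqref{eq:PS},
\begin{equation}\label{eq:rank}
|\widehat Y_{ij}-Y_{ij}|\le\On\psi(1-|Y_{ij}|)+1/n .
\end{equation}
Part $(a)$ follows, since $h'(y)\le C(1-|y|)^{-1-\ve/2}$ by Lemma~\ref{lem:tails}.

The set $\Q_0=\{i:\rho Z_{i1}Z_{i2}<0\}$ depends only on the angles. Thus Eq.~\eqref{eq:PS} gives $(b)$ with $\Q_0$ in place of $\Q$. By Eq.~\eqref{eq:rank}, the symmetric difference of $\Q$ and $\Q_0$ is contained in
\[
\mathcal B=\{i:\min(|Z_{i1}|,|Z_{i2}|)\le Mn^{-1/2}\},
\]
with limiting probability as close to one as we wish if $M$ is large. Since $K(x)\le x$,
\[
\E\sum_{i\in\mathcal B}\oF_T(T_i)^{-1/2}\le2M\sqrt n\;\E\bigl[T^{-1}\oF_T(T)^{-1/2}\bigr]=O(\sqrt n).
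\]
Hence $\#\{i\in\mathcal B:T_i>r\}\le O_P(\sqrt n)\oF_T(r)^{1/2}$ for all $r$, which proves $(b)$.

We have $\sigma^2T_i^2=Z_{i1}^2-2\rho Z_{i1}Z_{i2}+Z_{i2}^2$. This is at least $Z_{i1}^2+Z_{i2}^2$ on $\Q_0$, and always at least $(|Z_{i1}|-|Z_{i2}|)^2$. Therefore $|Z_{ij}|\le\sigma T_i+\On$ for $i\in\Q$ and $j=1,2$. Also $\min_i\oF_T(T_i)\ge1/(n\log n)$ w.h.p., so that $p(\sigma T_i+1)\ge n^{-\sigma^\gamma-o(1)}$ and $\max_iW(T_i)=o_P(\sqrt n)$. The remaining claims follow from $(a)$, from $\widehat\rho-\rho=\On$, and from the triangle inequality. Here we use that, for $i\in\Q$, $T_i(h)$ is the Mahalanobis norm of $(h(\widehat Y_{i1}),h(\widehat Y_{i2}))$ with correlation $\widehat\rho$.
\end{proof}

Put $H_n(u)=\ave K(u/T_i)=\E_\xi\mathbb F_n(u/\xi)$, where $\E_\xi$ integrates over an independent copy of $\xi$. By Eq.~\eqref{eq:self} and the concavity of $\psi$,
\begin{equation}\label{eq:Hn}
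|H_n(u)-H(u)|\le\Delta_n\psi(p(u)),\qquad u>0 .
\end{equation}
Next, we bound the effect of moving each $T_i$ by $sW(T_i)$. Let
\[
\omega(u,r,x)=K\Bigl(\frac u{(r-x)_+}\Bigr)-K\Bigl(\frac u{r+x}\Bigr),\qquad
\Omega_n(u,s)=\ave\omega(u,T_i,sW(T_i)).
\]

\begin{lemma}\label{lem:pert}
There is a constant $C_1$ such that w.h.p., for all $u,s>0$ with $x:=sW(\kappa u+3)\le1$,
\[
\Omega_n(u,s)\le C_1s\min\{(u+s)^a,\ p(u)^{1/2+c}\}+2\Delta_n\psi(p(u-x)).
\]
\end{lemma}

\begin{proof}
The indices with $T_i\le\kappa u+3$ contribute at most
\[
\ave\omega(u,T_i,x)=\E_\xi[\mathbb F_n(u/\xi+x)-\mathbb F_n(u/\xi-x)].
\]
Since $u/\xi-x\ge(u-x)/\xi$, replacing $\mathbb F_n$ by $F_T$ costs at most $2\Delta_n\psi(p(u-x))$, as in Eq.~\eqref{eq:Hn}. For $u\le1$, the resulting expression is at most $Cx\,\E(u/\xi+x)^a\le Cs(u+s)^a$. For $u>1$, it is at most
\[
2x\sup_{r\ge u-1}f_T(r)\le Cx\,p(u)^{1-c}\le Csp(u)^{1/2+c}.
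\]

Now let $r>\kappa u+3$ and $z=sW(r)$. If $z\le1$, both arguments of $K$ in $\omega(u,r,z)$ lie in $[0,1/\kappa]$, where $K$ is Lipschitz, so $\omega(u,r,z)\le Cz\min\{u,1\}$. If $z>1$, we use $\omega\le1$. In both cases
\[
\omega(u,r,z)\le Cz\min\{1,u+z\}.
\]
By Eq.~\eqref{eq:weights}, this is at most
\[
Cs\min\{u+s,\ \oF_T(\kappa u)^{1/2}\}\,\oF_T(r)^{c-1}.
\]
The $\oF_T(T_i)$ are uniform, so $\ave\oF_T(T_i)^{c-1}\le C$ w.h.p.\ by the law of large numbers. The last bound in Eq.~\eqref{eq:weights} completes the proof.
\end{proof}

\begin{lemma}\label{lem:fit}
We have $D_n(\widehat h)=\On$.
\end{lemma}

\begin{proof}
It suffices to bound $D_n(h)$. Let $y\in\mathcal Y_n$ and $u=h(y)$, so that $p(u)=1-y\ge1/n$. By Lemma~\ref{lem:ranks}$(c)$ and Eq.~\eqref{eq:Hn},
\[
|\ave K(u/T_i(h))-y|\le\Delta_n\psi(p(u))+\Omega_n(u,s_n).
\]
Here $x=s_nW(\kappa u+3)=O_P(n^{-2c})$. On $[u-1,u]$ we have $H'\le Cp(u)^{1-c}\le Cn^cp(u)$, so $p(u-x)\le2p(u)$ w.h.p. Lemma~\ref{lem:pert} now bounds the right side by $\On\psi(p(u))$.
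\end{proof}

We can now show that an approximate solution of the estimating equation must be close to $h$. We slide a barrier until it touches the solution, as in nonlinear Perron--Frobenius theory \citep{LN}. The weight $V$ and the set $\mathcal R$ below play the roles of drift and minorization in Harris's ergodic theorem \citep{HM}.

\begin{proof}[Proof of Theorem~\ref{thm:root}$(a)$]
We use a large constant $B>1$, a small $u_0\in(0,1)$ and a small $b>0$, fixed in this order. All statements hold w.h.p. Let
\[
\mathcal U=\{h(y):y\in\mathcal Y_n,\ 1-y\ge n^{\ve-1}\},\qquad
\mathcal R=\{i\in\Q:6B\le T_i\le12B\}.
\]
By Lemmas~\ref{lem:tails} and \ref{lem:ranks}, $|\mathcal R|/|\Q|$ is bounded below by a positive constant, and $h(|\widehat Y_{ij}|)\in\mathcal U$ for $i\in\Q$, $j=1,2$. Let $g$ be a multiple of $\widehat h$ for which $1$ is a median of the ratios $T_i(g)/T_i$, $i\in\mathcal R$. Write $D_n=D_n(g)=D_n(\widehat h)$.

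\emph{Step 1: the barriers.} For $t\ge0$ put $\bar t=\min\{t,1\}$ and $s=b\bar t$. Consider the two conditions
\begin{align*}
(+)\qquad &g(H(u))\le e^{t}(u+sV(u))\quad\text{for all }u\in\mathcal U,\\
(-)\qquad &g(H(u))\ge e^{-t}(u-sV(u))\quad\text{for all }u\in\mathcal U .
\end{align*}
Each holds for large $t$. Fix one of the signs and let $t$ be the least value for which its condition holds. We claim that $s=\On$.

We may assume $s\ge s_n$. Then $t>0$, so equality holds at some $u\in\mathcal U$. Fix this $u$, and write $p=p(u)$ and $T_i'=e^{\mp t}T_i(g)$. The norm $N$ is monotone and subadditive, so Lemma~\ref{lem:ranks}$(c)$ gives
\begin{equation}\label{eq:compare}
\pm(T_i'-T_i)\le(sN(1,1)+s_n)W(T_i)\le C_2sW(T_i),\qquad i\in\Q,
\end{equation}
where $C_2$ depends only on $\rho$. By the definition of $D_n$,
\begin{equation}\label{eq:touch}
\Bigl|\ave K\Bigl(\frac{u\pm sV(u)}{T_i'}\Bigr)-H(u)\Bigr|\le D_n\psi(p).
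\end{equation}

\emph{Step 2: if $u>B$, then $sV(u)\le p^{-c/2}$.} For large $B$ and $u>B$,
\[
\kappa u\le\tfrac12p^{-c/2},\qquad C_2W(\kappa u)\le\tfrac12V(u),\qquad \oF_T(\kappa u)\le\tfrac12p .
\]
For the sign $-$, positivity of $g$ gives $sV(u)<u$, which suffices. For the sign $+$, suppose that $sV(u)>p^{-c/2}$. By Eq.~\eqref{eq:compare}, $T_i\le\kappa u$ implies $T_i'\le sV(u)$. The average in Eq.~\eqref{eq:touch} is thus at least
\[
\mathbb F_n(\kappa u)\ge H(u)+p/2-\Delta_n\psi(p).
\]
Hence $p\le\On\psi(p)$, which is impossible w.h.p.\ because $p\ge n^{\ve-1}$.

\emph{Step 3: the basic inequality.} Put $\eta=\min\{1,sV(u)\}$ and $v=u\pm\eta>0$. Then $C_2sW(\kappa v+3)\le1$. For $u>B$ this follows from Step 2 and Eq.~\eqref{eq:weights}, and for $u\le B$ it holds when $b$ is small.

Let $\mathcal R'$ consist of the $i\in\mathcal R$ with $\pm(T_i(g)-T_i)\le0$. It contains at least half of $\mathcal R$. Put
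\[
E=\frac1{|\Q|}\sum_{i\in\mathcal R'}\bigl|K(e^{\pm\bar t}v/T_i)-K(v/T_i)\bigr| .
\]
We use the definition of $\mathcal R'$ for its members and Eq.~\eqref{eq:compare} for the other indices. Since $K$ is monotone,
\[
\pm\Bigl[\ave K\Bigl(\frac{u\pm sV(u)}{T_i'}\Bigr)-H_n(v)\Bigr]\ge E-\Omega_n(v,C_2s).
\]
Together with Eqs.~\eqref{eq:Hn}, \eqref{eq:touch} and Lemma~\ref{lem:pert}, this yields
\begin{equation}\label{eq:basic}
\begin{split}
|H(v)-H(u)|+E\le{}&C_1C_2s\min\{(v+C_2s)^a,\ p(v)^{1/2+c}\}\\
&+(D_n+3\Delta_n)\psi(p(u-2)).
\end{split}
\end{equation}

\emph{Step 4: three ranges.} In each range, the first term on the right of Eq.~\eqref{eq:basic} is at most half of the left side.

Suppose that $u>B$. For large $B$, the left side is at least $\eta p^{1+c/4}$. By Step 2, the first term on the right is at most
\[
sp^{1/2+c-\ve}=sV(u)p^{1+c}\le\eta p^{1+c/2}.
\]
Also $\psi(p(u-2))\le p^{1/2-c/4}$. Therefore $\eta\le\On p^{-1/2-c/2}$. This is $o_P(1)$, because $c<\ve/2$ and $p\ge n^{\ve-1}$. Hence $\eta=sV(u)$ and $s=\On$.

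Suppose that $u\le u_0$. The left side is at least $c_1s$, where $c_1=\inf_{[0,2]}H'>0$. The first term on the right is at most $C_1C_2s(u_0+Cb)^a$, which is at most $c_1s/2$ for small $u_0$ and $b$. Again $s=\On$.

Suppose that $u_0<u\le B$. For small $b$ and $i\in\mathcal R'$ we have $u_0/(24B)\le v/T_i\le1/3$. Since $K'\ge2/\pi$ on $(0,1)$, it follows that $E\ge c_2\bar t=c_2s/b$, with $c_2>0$ independent of $b$. The first term on the right is at most $C_1C_2s$. Taking $b\le c_2/(2C_1C_2)$ gives $s=\On$.

This proves the claim, and so $t=\On$ for both signs. Consequently $|g(H(u))-u|\le\On V(u)$ on $\mathcal U$. Since $h(y_0)=1+O(1/n)$, we get $g(y_0)=1+\On$. The same bound therefore holds for $\widehat h=g/g(y_0)$.
\end{proof}

Define $r_n$ by $\oF_R(r_n)=1/n$. Then $r_n=n^{o(1)}$. By Lemma~\ref{lem:tails}, each of $\oF_R$, $\oF_T$ and $p$ equals $n^{-x^\gamma+o(1)}$ at $xr_n$, for fixed $x>0$.

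\begin{lemma}\label{lem:coord}
We have $\max_{i,j}|\widehat Z_{ij}-Z_{ij}|=o_P(r_n)$. Moreover, for every small $\ve>0$,
\begin{equation}\label{eq:coord}
|\widehat Z_{ij}-Z_{ij}|\le\On V(|Z_{ij}|)\qquad\text{whenever }p(|Z_{ij}|)\ge n^{3\ve-1}.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:root}$(a)$ and Lemma~\ref{lem:ranks}$(b,c)$,
\[
\max_{i\in\Q}T_i(\widehat h)=\max_{i\in\Q}T_i+o_P(1)=(1+o_P(1))r_n .
\]
Theorem~\ref{thm:root}$(a)$ and Lemma~\ref{lem:ranks}$(a)$ give Eq.~\eqref{eq:coord} for the untruncated values, and its right side is $o_P(1)$. These coordinates are at most $((1-3\ve)^{1/\gamma}+o(1))r_n$ in absolute value, so the truncation does not affect them.

For the other coordinates, Eq.~\eqref{eq:rank} gives $1-|\widehat Y_{ij}|\le2n^{3\ve-1}$ and $\sgn\widehat Y_{ij}=\sgn Z_{ij}$ w.h.p. By the monotonicity of $\widehat h$ and the truncation, both $|Z_{ij}|$ and $|\widehat Z_{ij}|$ then lie between $(1-4\ve)^{1/\gamma}r_n$ and $(1+\ve)r_n$. As $\ve$ is arbitrary, the first claim follows.
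\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}$(b)$]
Apart from $O_P(n^{3\ve})=O_P(\sqrt n)$ indices, Eq.~\eqref{eq:coord} gives $|\widehat R_i-R_i|\le sV(R_i)$ with $s=\On$. Since $\E V(R)<\infty$, only $O_P(\sqrt n)$ indices have $sV(R_i)>1$.

For any remaining index, $r$ can separate $R_i$ from $\widehat R_i$ only if $|R_i-r|\le\min\{1,sV(r+1)\}$. This interval has $F_R$-measure at most $2sV(r+1)\sup_{x\ge r-1}f_R(x)\le Cs$. Eq.~\eqref{eq:PS} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Each $|(A\vk U)_j|$ has a bounded density near $\theta$, so
\begin{equation}\label{eq:angle}
\pk{\bigl|\|A\vk U\|_\infty-\theta\bigr|\le x}\le Cx,\qquad x>0 .
\end{equation}
Since $\widehat\Sigma^{1/2}-A=\On$ and $|J|$ is binomial, this proves the claim about $\widehat n$.

Fix $\theta'\in(\theta,1)$ and put $\delta=\zeta(1-(\theta')^\gamma)/12$. The variables $N_i=n\oF_R(R_i)$ are uniform on $(0,n)$, and w.h.p.\ they all exceed $1/\log n$. Call $i$ \emph{large} if $1/\log n\le N_i\le n^{1-\zeta/2}$, and put $e_i=n^{-2\delta}N_i^{-1/2}$. All statements below hold w.h.p., simultaneously for $m\le n^{1-\zeta}$.

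\emph{Individual errors.} For large $i$, the radius $R_i$ has order $r_n$. By Lemma~\ref{lem:coord}, a large index with $\|\vk Z_i\|_\infty>\theta'R_i$ belongs to neither $J$ nor $\widehat J$. For every other large index,
\[
p(|Z_{ij}|)\ge p(\theta'R_i)=(N_i/n)^{(\theta')^\gamma+o(1)}\ge n^{5\delta-1}N_i .
\]
Eq.~\eqref{eq:coord} with $\ve\le\delta/4$ gives $|\widehat Z_{ij}-Z_{ij}|=o_P(e_i)$. Replacing $\Sigma$ by $\widehat\Sigma$ changes the radius by $O_P(r_nn^{-1/2})=o_P(e_i)$. Hence, for these indices,
\begin{equation}\label{eq:indiv}
|\widehat R_i-R_i|\le e_i,\qquad
\bigl|\|\widehat{\vk Z}_i\|_\infty/\widehat R_i-\|A\vk U_i\|_\infty\bigr|\le e_i .
\end{equation}

\emph{Misclassified indices.} Let $\mathcal M$ be the set of large $i$ with $|\|A\vk U_i\|_\infty-\theta|\le e_i$. It contains every large index that lies in exactly one of $J$ and $\widehat J$. By Eq.~\eqref{eq:angle} and the independence of $R_i$ and $\vk U_i$,
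\[
\E\sum_{i\in\mathcal M}N_i^{-1/2}\le Cn^{-2\delta}\int_{1/\log n}^n\frac{dx}x .
\]
Thus $\#\{i\in\mathcal M:N_i\le x\}\le n^{-7\delta/4}\sqrt x$ for all $x>0$.

\emph{Order statistics.} By the exponential representations of uniform order statistics, for all $k\le2n^{1-\zeta}$,
\[
\frac k{\log n}\le n\oF_R(R_{(k)})\le k\log n,\qquad
\log\frac{\oF_R(R_{(k+1)})}{\oF_R(R_{(k)})}\le\frac{2\log n}k .
\]
The hazard rate is $n^{o(1)}$ at levels of order $r_n$, so $R_{(k)}-R_{(k+1)}\le n^{o(1)}/k$.

All indices with $R_i\ge R_{(2m)}$ are large, and at most $l=\lfloor n^{-3\delta/2}\sqrt m\rfloor\le m/2$ of them lie in $\mathcal M$. The $m$-th largest value $R'_m$ of $(R_i)_{i\in\widehat J}$ therefore lies in $[R_{(m+l)},R_{(m-l)}]$, and
\[
|R'_m-R_{(m)}|\le n^{o(1)}l/m\le\tfrac12n^{-\delta}m^{-1/2}.
\]

It remains to replace $R_i$ by $\widehat R_i$ for $i\in\widehat J$. If $|R_i-R'_m|\le1$, then $N_i=mn^{o(1)}$, so $i$ is large and $e_i\le\frac12n^{-\delta}m^{-1/2}$. Every other value stays on its side of $R'_m$. For large $i$, this follows from Eq.~\eqref{eq:indiv} and $e_i<1$. For the remaining $i$, Lemma~\ref{lem:coord} gives $\widehat R_i\le((\zeta/2)^{1/\gamma}+o_P(1))r_n$, whereas $R'_m\ge(\zeta^{1/\gamma}-o_P(1))r_n$. Hence $|\widehat R_{(m)}-R'_m|\le\frac12n^{-\delta}m^{-1/2}$, and the theorem follows.
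\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hill}]
By Theorem~\ref{thm:oracle}, the two numerators differ by $O_P(n^{-\delta}\sqrt k)$, and each is $O_P(k)$. The denominator of $\vartheta_k$ is
\[
\sum_{m\le k}\int_{\log m}^{\log k}\frac{dx}{\log|J|-x}\ge\frac{k}{C\log n}.
\]
Replacing $|J|$ by $\widehat n$ changes it by a factor $1+\On$. Therefore
\[
\sqrt k\,(\widehat\vartheta_k-\vartheta_k)=O_P\bigl((n^{-\delta}+\sqrt{k/n})\log n\bigr)=o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Apply Theorem~\ref{thm:oracle} with $\zeta=1/4$. W.h.p., $\lfloor n^{1/3}\rfloor\le m_l\le n^{3/4}-1$ and
\[
R_{(m_l+1)}-n^{-1/6}\le x_l\le R_{(m_l)}+n^{-1/6}.
\]
By Eq.~\eqref{eq:PS} and the bound on the hazard rate, $m_l/\widehat n=\oF_R(x_l)(1+O_P(n^{-1/7}))$. In particular, $Lx_0^\gamma/\log n\to1/3$ and $\chi^{3\gamma}\to2$ in probability.

Let $\ve_n\to0$ be $n^{-1/7}$ plus the supremum, over $r\ge4^{-1/\gamma}r_n$, of the absolute logarithm of the ratio of the two sides of Eq.~\eqref{eq:W}. Then
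\[
\log(m_l/\widehat n)=\log(C_0x_0^\beta)+\beta l\log\chi-Lx_0^\gamma\chi^{l\gamma}+O_P(\ve_n).
\]
The second differences in $l$ are $-Lx_0^\gamma\chi^{l\gamma}(\chi^\gamma-1)^2+O_P(\ve_n)$ for $l=0,1$. Taking their ratio in Eq.~\eqref{eq:gamma} gives
\begin{equation}\label{eq:rate}
\widehat\gamma-\gamma=O_P(\ve_n/\log n).
\end{equation}
Since $\lambda_S(\widehat\Sigma)/\lambda_S=1+\On$, this proves $(a)$.

The second differences also give $\widehat Lx_0^{\widehat\gamma}=Lx_0^\gamma+O_P(\ve_n)$, and the first differences then give $\widehat\beta=\beta+O_P(\ve_n)$. The fitted survival function is therefore nonincreasing w.h.p., and it equals $(1+o_P(1))\oF_R$ uniformly on $[x_0,M_1x_0]$ for every fixed $M_1$.

For $\vk u\in[x_0,M_1x_0]^S$, write
\[
\Pi(\vk u)=\pk{\vk Z_S>\vk u}=\E_{\vk U}\,\oF_R\Bigl(\max_{j\in S}\frac{u_j}{((A\vk U)_j)_+}\Bigr),
\]
and let $\widehat\Pi$ be its fitted version. All arguments are at least $x_0$, and $\Pi(\vk u)\ge n^{-M_2}$ for some constant $M_2$. If $M_3$ is large, the directions with $\min_{j\in S}(A\vk U)_j\le1/M_3$ contribute at most $n^{-M_2-1}$ to either function. On the other directions the argument has order $r_n$, and replacing $A$ by $\widehat\Sigma^{1/2}$ changes it by a factor $1+\On$.

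By Eq.~\eqref{eq:W}, changing an argument of order $r_n$ by a factor $1+o(1/\log n)$ changes $\oF_R$ by a factor $1+o(1)$. Hence, uniformly in this range,
\begin{equation}\label{eq:plug}
\widehat\Pi(\widehat{\vk u})/\Pi(\vk u)=1+o_P(1)\qquad\text{if }\ \widehat u_j/u_j=1+o_P(1/\log n),\quad j\in S .
\end{equation}
On the other hand, for fixed $\eta>0$, a factor $1+\eta/\log n$ in the argument reduces $\oF_R$, and thus $\Pi$, by a factor bounded away from one.

Apply these two facts to a single coordinate. The true upper $q$-quantiles with $n^{-M}\le q\le n^{-1/2}$ lie in $[(5/4)^{1/\gamma}x_0,M_1x_0/2]$ for large $M_1$. It follows that the fitted quantiles agree with them up to a factor $1+o_P(1/\log n)$, uniformly in $q$. Inserting the true and fitted quantiles into Eq.~\eqref{eq:plug} proves $(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
On $\mathcal W(\tau,M)$ we have $\varphi(r)\sim Lr^\gamma$ uniformly. The constants and $o(1)$ terms of Lemma~\ref{lem:tails} are therefore uniform, and the median of $|Z_1|$ is bounded away from zero and infinity. Since $\gamma\in[1/M,M]$, the exponents $\ve,\kappa,c,\delta$ can be chosen for the whole class.

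The proofs of Theorems~\ref{thm:root} and \ref{thm:oracle} use the radial law only through (A2), Lemma~\ref{lem:tails} and distribution-free bounds. Thus Eq.~\eqref{eq:rate} holds uniformly on the class, with $\ve_n\le C(\log n)^{-\tau}$. This is the upper bound.

For the lower bound, put $z=2\log n$ and $\eta=z^{-1-\tau}$. Consider the radial survival functions
\[
\oF^{(0)}(r)=e^{-r^2},\qquad
\oF^{(1)}(r)=\begin{cases}e^{-r^2},&r^2\le z,\\ \exp(-z^{-\eta}r^{2+2\eta}),&r^2>z.\end{cases}
\]
Both have $C_0=1$ and $\beta=0$. Their values of $(L,\gamma)$ are $(1,2)$ and $(z^{-\eta},2+2\eta)$, where $z^{-\eta}\to1$. For $r^2\le z$ and large $n$,
\[
0\le r^2-z^{-\eta}r^{2+2\eta}\le\eta r^2\log(z/r^2)\le z^{-\tau}\le Mr^{-\tau(2+2\eta)} .
\]
The conditions on the densities follow by differentiation, so both laws belong to $\mathcal W(\tau,M)$ for large $n$.

The two laws agree outside a set of probability $e^{-z}=n^{-2}$. The corresponding laws of $(\vk Z_1,\ldots,\vk Z_n)$ are therefore within $1/n$ in total variation. Their exponents differ by $2\eta$, so any estimator errs by at least $\eta$ with probability at least $(1-1/n)/2$ under one of them.
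\end{proof}

\end{document}
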